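# NEARLY OPTIMAL BOUNDED-MEMORY MONTE CARLO SEARCH FOR MINIMA OF BI-LIPSCHITZ SUBANALYTIC TYPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast the global minimum $f^*$ of a function $f$ of $d$ variables can be approximated when the minimum is degenerate. We assume that, near one interior global minimizer, $f-f^*$ is within constant factors of a continuous subanalytic function composed with a bi-Lipschitz map. We construct one nested Monte Carlo algorithm, storing two function values and $O(d)$ points and counters, whose error after $n$ observations is almost surely eventually at most $\exp(-cn^{1/d}/\log^2 n)$. Here $c>0$ depends on $f$. Conversely, for every algorithm, even with unlimited memory, there is such a function on which the error is almost surely eventually at least $\exp(-C_dn^{1/d})$.

## 1 INTRODUCTION

Suppose that $f:[0,1]^d\to\mathbb R$ has global minimum $f^*$, and that a searcher observes $f$ at adaptively chosen points $t_1,t_2,\dots$. The error is
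$$\Delta_n=\min_{i\le n}f(t_i)-f^*.$$
Calvin (1999) asked how fast $\Delta_n$ can decrease when memory is bounded. He obtained arbitrary polynomial speedups from a chain of Monte Carlo searches. His hypothesis is that the best of $n$ uniform observations lies within $o_P(n^{-(1-\delta)/d})$ of the minimizer for every $\delta\in(0,1)$.

This is a roundness condition, and smoothness does not imply it. For $x_1^2+x_2^4$ the distance is of order $n^{-1/3}$. In general a minimizer may lie in a curved valley whose width is a high power of its length, and that valley may run along the floor of another.

We treat such minima under the following assumption. There are an interior global minimizer $t^*$, a bi-Lipschitz map $g$ from a neighborhood of $t^*$ into $\mathbb R^d$, a continuous subanalytic function $\varphi\ge0$, and a constant $C$ such that
$$C^{-1}\varphi(g(x))\le f(x)-f^*\le C\varphi(g(x))\qquad\text{for }x\text{ near }t^*.\tag{1}$$
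The searcher knows none of $t^*,f^*,\varphi,g,C$. Every real-analytic function and every continuous semialgebraic function with an interior global minimizer satisfies (1). The minimizer need not be isolated. The assumption also permits discontinuities, local minima accumulating at $t^*$, and valleys that bend at every scale.

Theorems 1 and 2 show that the best rate attainable throughout this class is
$$\Delta_n=\exp\left(-n^{1/d+o(1)}\right),$$
and that a number of memory cells depending only on $d$ suffices. The results are asymptotic for each fixed $f$. The constants in our algorithm are very large, and we make no claim of practical efficiency.

Fast rates are known for nondegenerate minima; see Nekrutkin and Tikhomirov (1993). The optimistic methods of Munos (2011) and Bartlett, Gabillon, and Valko (2019) have stretched or nearly exponential guarantees at near-optimality dimension zero, and polynomial guarantees otherwise. Using gradients, Davis and Jiang (2022) obtain local polylogarithmic complexity for structured nonsmooth functions with quadratic growth. Davis, Drusvyatskiy, and Jiang (2024) do so for smooth functions with fourth-order growth. We know of no earlier superpolynomial rate under (1), with any amount of memory.

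The construction borrows several ideas. Comparing descents into a valley goes back to Gelfand and Tsetlin (1961), nested random searches appear in Cazenave (2009), and our sharing of time among tunings is Levin's (1973). The chain of singular sets in the analysis is modeled on Lipschitz stratification (Mostowski 1985; Parusiński 1994).

Section 2 collects the geometric consequences of (1). Section 3 constructs and analyzes the algorithm, and Section 4 proves the lower bound.

## 2 GEOMETRY OF THE OBJECTIVE FUNCTION

Write $\lg$ for $\log_2$. In Sections 2 and 3 we identify $x$ with $g(x)$; the map $g$ is open by invariance of domain. Distances $|x-y|$ and closed balls $B(y,r)$ refer to the $g$-coordinates. Dyadic cubes and the norm $\|\cdot\|_\infty$, which the algorithm uses, refer to the original coordinates. A cube of *depth* $h$ has side $2^{-h}$, and $kQ$ is the concentric dilation of $Q$ by $k$.

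Restrict $\varphi$ to a small closed ball about $t^*$, extend it by radial projection, and scale it so that $\varphi\le1$. It is then globally subanalytic and, by Łojasiewicz's inequality, Hölder continuous. A procedure called at depth $h$, and its analysis, will involve only points within $O(2^{-h})$ of its argument. We analyze only calls near $t^*$ at large depths, so we may argue as if (1) held everywhere.

*Definable* means globally subanalytic. Every definable object may depend definably on a parameter $\varepsilon\in(0,1)$; dimensions and closures refer to fixed $\varepsilon$. The letter $K$ and the symbol $O(1)$ denote constants depending only on the data in (1). A real function $w$ is *logarithmic* if $2^w$ is definable. Such functions are closed under rational linear combinations.

We use the standard properties of definable sets (van den Dries 1998; van den Dries and Miller 1996). These include $C^1$ cell decomposition, definable choice, and the definability of connected components in families. We also use three quantitative facts.

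* **Growth.** A positive definable function of one variable is asymptotic, at $0$ and at $\infty$, to a constant times a rational power.
* **Preparation** (Parusiński 1994; Lion and Rolin 1997; van den Dries and Speissegger 2002). Given finitely many definable functions $v(p,s)$ with $s\in\mathbb R$, there is a cell decomposition such that, on each cell open in the $s$ direction,
$$v=a(p)|s-\theta(p)|^\lambda U(p,s).$$
Here $a,\theta$ are definable, $s\ne\theta(p)$ on the cell, $\lambda$ is rational, and $1/2\le U\le2$.
* **Covering** (Yomdin and Comte 2004). If $Z$ is definable of dimension at most $j$ and $s\le r$, then $Z\cap B(y,r)$ is covered by $K(r/s)^j$ balls of radius $s$.

Our first lemma is a weak form of a result of Valette (2005). We prove it to obtain uniformity in $\varepsilon$.

**Lemma 1** *Given finitely many definable functions $v$ on $\mathbb R^k$, there is a closed definable set $Y$ of dimension less than $k$ with the following property. On each ball $B(x,\operatorname{dist}(x,Y)/2)$, every $v$ has constant sign, possibly zero, and $|v|$ varies by at most a factor $K$.*

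**Proof.** Use induction on $k$, the case $k=0$ being trivial. Prepare the functions in the last variable, with each $\theta$ of class $C^1$ on its cell. Apply the induction hypothesis to the coefficients $a$ and the partial derivatives of the $\theta$, extended by zero, to obtain $Y'$. Let $Y$ be the union of $Y'\times\mathbb R$ and the non-open cells.

Take $x\notin Y$ and put $r=\operatorname{dist}(x,Y)$. The function $\sigma=x_k-\theta$ does not vanish on $B(x,r/2)$. Each of its partial derivatives keeps its sign there, and its size up to a factor $K$. Moving along the coordinate with the largest derivative, in the direction that decreases $|\sigma|$, shows that $|\sigma(x)|\ge r|\nabla\sigma(x)|/K$. Thus
$$\big|\nabla\log|\sigma|\big|\le K/\operatorname{dist}(\cdot,Y).$$
Integrate along segments in $B(x,r/2)$. ∎

**Lemma 2** *Let $X\ni t^*$ be closed and definable, of dimension at most $j$, where $j\ge1$. Fix a finite definable partition of $X$ and finitely many logarithmic functions on its parts. There is a closed definable $Y\subset X$ containing $t^*$, of dimension less than $j$, such that $X\setminus Y$ is a finite disjoint union of relatively open definable sets, called sheets. With $\rho=\operatorname{dist}(\cdot,Y)$, the following hold for $y$ in a sheet $S$.*

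*(i) The set $S\cap B(y,\rho(y)/K)$ lies in one part. On this set the given functions, the function $-\lg\rho$, and the functions $-\lg\operatorname{dist}(\cdot,S')$ for the other sheets $S'$ each vary by at most $K$.*

*(ii) For $r\le\rho(y)/K$, a coordinate projection of $S\cap B(y,r)$ contains a $j$-dimensional ball of radius $r/K$.*

**Proof.** Apart from a set of lower dimension, $X$ is a finite disjoint union of graphs of definable $C^1$ maps over open subsets of coordinate $j$-planes, with derivatives bounded in terms of $d$. This follows by splitting according to the tangent plane and applying cell decomposition; see Kurdyka (1992).

For each graph, pull back to its base the functions $2^w$, the indicators of the parts, and the distances to the other graphs. Extend them by zero and apply Lemma 1. Let $Y$ be the closure of the union of the discarded set, the frontiers of the graphs, the lifts of the resulting exceptional sets, and $\{t^*\}$. The sheets are the graphs with $Y$ removed. Each is dense in its graph, so distances to them are unchanged.

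Consider the segment from the projection of $y$ to the nearest exceptional or boundary point of the base. It lifts to a curve of comparable length ending in $Y$. Its length is therefore at least $\rho(y)/K$, and both assertions follow. ∎

We call the functions listed in (i) *readings*.

**Lemma 3** *There are finitely many definable partial maps $x_m(y,r)\in(X\setminus Y)\cap B(y,r)$, called representatives, with the following property. If $a\ge1$, $x\in X\cap B(y,r)$, and $\rho(x)\ge2^{-a}r$, then some $x_m(y,r)$ lies in the same sheet and part as $x$, satisfies $\rho(x_m)\ge\rho(x)$, and has readings within $Ka$ of those of $x$.*

**Proof.** Consider the definable set of positive local maxima of $\rho$ on $X\cap B(y,r)$. Decompose it into cells, uniformly in the parameters, and choose a point definably from each cell. The set of local maximum values is countable and definable, hence finite. Thus $\rho$ is constant on each cell.

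Let $\Gamma$ be the component containing $x$ of $X\cap B(y,r)\cap\{\rho\ge2^{-a}r\}$. A maximizer of $\rho$ on $\Gamma$ is one of these local maxima, and $\Gamma$ contains its whole cell. The sheet and part are locally constant, so they are constant on $\Gamma$.

Cover $\Gamma$ by $(K2^a)^d$ balls to which Lemma 2(i) applies. By connectedness, the oscillation of each reading on $\Gamma$ has a bound depending only on $a$. The supremum of $2^{\text{oscillation}}$ over all such $\Gamma$ and all $\varepsilon,y,r$ is therefore a finite, nondecreasing, definable function of $2^a$. It grows at most polynomially, which gives the bound $Ka$. ∎

## 3 NESTED MONTE CARLO

Consider first $\varphi(y)=y_1^4+y_2^2$. Changes in the order of magnitude of $f-f^*$ reveal the valley $y_2=0$, and a search can follow it to finer scales. At distance $r$ from the minimizer, that search ends at scale $r^2$. The depth at which it ends therefore serves as a new objective function along the valley.

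In general we build a test that detects a set of dimension $j-1$ from descents guided by a test that detects a set of dimension $j$. The difficulty is that borderline answers can be arbitrary, because $f$ and the coordinates are controlled only up to constant factors. We repeat each test at several levels of effort, only a few of which can be borderline.

### 3.1 The Procedures

Fix a large odd integer $P$, a depth limit $H$, a repetition count $R$, and a positive function $F$. Later $F$ will be $f$ minus an estimate of $f^*$. Put
$$\Lambda_d=2,\qquad \Lambda_{j-1}=P^4\Lambda_j^P.$$
We define tests $\tau_j(x,h,\ell)$ for $j=d,\dots,0$. Here $x$ is a point, $h$ is a depth, and the integer $\ell\ge P$ is the *effort*. Every call uses fresh random numbers. The test $\tau_d$ always passes.

**Marking at level $j$ and effort $\ell$.** Put $T=\Lambda_j^P\ell$. A cube of depth $h$ is *marked* if, at the center $x$ of some subcube of depth $h+T$, all the tests $\tau_j(x,h,\Lambda_j^i\ell)$, $0\le i<P$, pass.

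**Reach at level $j\ge1$ and effort $\ell$.** For $j=d$, the *reach* of a cube with center $x$ is $\max(0,\lfloor-\lg F(x)\rfloor)$.

For $j<d$, an unmarked cube has reach $-1$. From a marked cube we make $R$ independent *descents*. A descent at a cube $Q$ of depth $h$ moves to a uniformly chosen marked cube in $PQ$ with depth in $\{h+1,\dots,h+6T\}$. It stops if there is none or if $h\ge H$. The reach is the greatest depth attained.

**The test $\tau_{j-1}(x,h,\ell)$.** Put
$$a=P\ell,\qquad \ell'=P^2\ell,\qquad T=\Lambda_j^P\ell',\qquad G=30T,\tag{2}$$
so that $\Lambda_{j-1}\ell=P^2T$. For each $s\in\{h+PT,\ h+2PT\}$ compute a number $V(s)$ as follows.

Let $Q$ be the cube of depth $s$ containing $x$. The *starting cubes* are the cubes of depth $s+G$ in $3Q$. For $0\le v\le H$, consider the question: do at least $2^{jG-a}$ starting cubes have reach at least $v$, at level $j$ and effort $\ell'$? Declare the answer to be yes at $-1$ and no at $H+1$. By bisection, find $V(s)$ with answer yes at $V(s)$ and no at $V(s)+1$.

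If either value of $V$ is $-1$, return $\tau_j(x,h,\ell)$. Otherwise pass exactly when the two values differ by more than $14T$.

Each level stores a bounded number of cubes and counters, since a uniform choice can be made in one pass. For fixed $P$ and $\ell$, a call of $\tau_{d-1}$ makes $O(\lg H)$ observations, and each further level multiplies this by $O(HR\lg H)$. Every test therefore makes
$$O\big((HR)^{d-1}\lg^dH\big)\tag{3}$$
observations.

### 3.2 What the Tests Compute

Let $\varepsilon=2^{-u}$ with $u\ge1$. Call $F$ *$u$-faithful* if
$$1\le \frac{F}{f-f^*+\varepsilon}\le5.$$
Assume that $F$ is $u$-faithful and that $P$ is large compared with all the constants $K$.

By Hölder continuity there is a constant $K_0$ such that $\varphi+\varepsilon$ varies by at most a factor $2$ on $3Q$ whenever $Q$ has depth at least $K_0u$. At those depths $\tau_{d-1}$ fails. Inductively, all the tests $\tau_j$ with $j<d$ fail there. Enlarge $K_0$ so that all reaches are at most $K_0u$, and assume $H\ge K_0u$.

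A *chart* consists of a finite definable partition of $\mathbb R^d$ and, on each part, two finite lists of logarithmic functions: *thresholds* $c$ and *events* $e$. A pair $(y,h)$ is *clear on* $(A,A']$ if none of the numbers $c(y)$ and $e(y)-h$ lies in that interval. Its *pattern* then records the part containing $y$ and which of these numbers exceed $A'$. The chart also labels each pattern *live* or *dead*.

Lemma 4 below associates an unlikely exceptional event with each computation of a reach. A call is *proper* if none of these events occurs in it. Every call is proper with positive probability.

**Proposition 1** *For $j=d,\dots,0$ there are a closed definable set $X_j\ni t^*$ of dimension at most $j$ and a chart, both independent of $P,\ell,F$, with the following properties. Suppose $(y,h)$ is clear on $(\ell,\Lambda_j\ell]$.*

*(a) If its pattern is live, then $\operatorname{dist}(y,X_j)\le2^{-h-\Lambda_j\ell}$.*

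*(b) If $|x-y|\le2^{-h-\Lambda_j\ell/2}$, a proper call of $\tau_j(x,h,\ell)$ passes exactly when the pattern is live.*

For $j=d$, take $X_d=\mathbb R^d$ and the trivial chart with one live pattern. The rest of this subsection proves the step from $j$ to $j-1$.

**Marks.** Fix an effort $\ell$, and put $T=\Lambda_j^P\ell$. Proper computations satisfy:

**(M1)** A marked cube of depth $h$ is within $2^{-h}$ of $X_j$.

**(M2)** If $(y,h)$ is clear on $(\ell,T]$ and live, the cube of depth $h$ containing $y$ is marked.

For (M1), let $x$ be the point responsible for the mark. There are fewer than $P$ thresholds and events, so $(x,h)$ is clear on one of the intervals $(\Lambda_j^i\ell,\Lambda_j^{i+1}\ell]$. It is live by (b), and (a) gives
$$\operatorname{dist}(x,X_j)\le2^{-h-\Lambda_j^{i+1}\ell}.\tag{4}$$
For (M2), apply (b) at the center of the subcube containing $y$. These two arguments also apply when $j=0$.

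**Descents.** Apply Lemma 2 to $X_j$ with the parts, thresholds, and events of its chart. Let $X_{j-1}$ be the resulting set $Y$. For $j=d$, include the additional reading $E=-\lg(\varphi+\varepsilon)$. The *critical depths* of a point $y\in X_j\setminus X_{j-1}$ are its readings other than the thresholds.

Given a starting depth $h_0$, call such a point *calm* if:

* no threshold lies in $(\ell/2,2T]$;
* any two critical depths differ by at most $\ell$ or by more than $20T$;
* $h_0>-\lg\rho(y)$, and $h_0$ is more than $20T$ from every critical depth.

Let $y$ be calm and $j<d$. A depth $h\ge h_0$ is *regular* if it is more than $2T$ from every critical depth. An *era* is a maximal run of regular depths. Eras have length more than $15T$, and the gaps between them have length less than $5T$. Throughout an era, $(y,h)$ is clear on $(\ell,T]$ with one pattern. The last era is dead, by (M2) and the choice of $K_0$.

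Call $y$ live if its first era is live. In that case let $E(y)$ be the critical depth of least index in the gap preceding its first dead era. For $j=d$ every point is live, and $E$ has already been defined.

We need an observation about nearby sheets. Suppose a calm point $y\in S$ has no critical depth in $[h-2T,h']$, where $h'\ge h\ge h_0$. Then
$$y'\in X_j,\quad |y'-y|\le2^{T-h}\quad\Longrightarrow\quad \operatorname{dist}(y',S)\le K2^{-h'}.\tag{5}$$
Indeed, if $y'$ is on another sheet $S'$, the critical depth $-\lg\operatorname{dist}(y,S')$ is at least $h-T$, and hence exceeds $h'$. So $S'$ contains a point within $2^{-h'}$ of $y$. Apply Lemma 2(i) to $\operatorname{dist}(\cdot,S)$ at that point.

**(M3)** If $h$ lies in a dead era of a calm point $y$, no cube of depth $h$ within $2^{T/2-h}$ of $y$ is marked.

Otherwise (4) and (5), with $h'=h+2T$, put the point responsible for the mark within $2^{-h-\Lambda_j^{i+1}\ell/2}$ of a point $y''$ on the sheet of $y$. By Lemma 2(i), $(y'',h)$ is clear on $(\ell,T]$ and dead. This contradicts (b).

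**Lemma 4** *Let $Q_0$ have depth $h_0$, and suppose every point of $X_j$ within $2^{T-h_0}$ of $Q_0$ is calm. Consider a computation of the reach of $Q_0$ in which all calls of $\tau_j$ are proper.*

*(i) If $Q_0$ is marked, one of those points $y$ is live, and the reach is at most $E(y)+3T$.*

*(ii) Outside an exceptional event, the reach is at least $E(y)-5T$ for every live $y\in X_j\cap Q_0$.*

*Given the past, the exceptional event has probability at most $(1-p)^R$, where $p>0$ is independent of $u,H,R,Q_0$.*

**Proof.** For $j=d$, this follows from faithfulness and Lemma 2(i). Let $j<d$.

For (i), suppose a descent ends at depth $h$. By (M1), choose $y\in X_j$ within $2^{-h}$ of its last cube. Summing the step lengths shows that $y$ is within $KP2^{-h_i}$ of each visited cube of depth $h_i$. By (M3), no $h_i$ lies in a dead era of $y$. A step cannot skip an era. Hence $y$ is live and $h\le E(y)+3T$.

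For (ii), choose a live $y\in X_j\cap Q_0$ maximizing $E$ to within $1$, and let $S$ be its sheet. The cube $Q_0$ is marked by (M2). We try to keep the current cube, of depth $h$, within $2^{1-h}$ of some $y''\in S$. Such a point is calm and has the same part as $y$, with readings within $K$ of those of $y$. Its eras therefore have the same labels.

While $h<E(y)-4T$, one of the next $6T$ depths is in a live era of $y''$. The cube of that depth containing $y''$ is an available move, by (M2), and it preserves the invariant.

If $y$ has no critical depth in $[h-3T,h+8T]$, every available move preserves the invariant. This follows from (M1) and (5), applied at $y''$ with $h'=h+7T$. There are at most $KT$ other values of $h$. At each of them the desired move is chosen with probability at least $(6TP^d2^{6Td})^{-1}$.

Thus each descent, with conditional probability at least
$$p=(6TP^d2^{6Td})^{-KT},$$
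either encounters an improper call or attains depth $E(y)-4T$. The exceptional event is that none of the $R$ descents does either. ∎

**The new chart.** From now on use the notation (2); calmness refers to the effort $\ell'$. Take the representatives $x_m(y,2^{-z})$ of Lemma 3, and prepare their readings in the variable $r=2^{-z}$. Choose the cells so that the existence, sheet, and part of each representative are constant on them.

Declare as events the functions $-\lg\sigma$ for the positive cell endpoints $\sigma(y)$, and $-\lg|\theta|$ for the nonzero centers $\theta(y)$. When $z$ is at least $1$ from these events, $|r-\theta|$ is comparable to $\max(r,|\theta|)$. Each reading then has the form
$$b(y)+\lambda z+O(1).\tag{6}$$
Here $b$ is logarithmic and $\lambda$ is rational. They are selected from a finite list by the part containing $y$ and the position of $z$ among the events.

The same form holds for each of the quantities
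$$c(x_m),\qquad e(x_m)-z,\qquad e(x_m)-e'(x_{m'}),\tag{7}$$
where $c$ is a threshold and $e,e'$ are critical depths. For every expression (6) of a quantity (7), declare $b$ a threshold if $\lambda=0$, and declare $-b/\lambda$ an event otherwise.

Finally, include the partition, thresholds, and events of the old chart. Make $X_{j-1}$ a union of parts, and off this set include the event $-\lg\operatorname{dist}(y,X_{j-1})$. This defines the new chart except for its labels.

Suppose $(y,h)$ is clear on $(\ell,P^2T]$. Every $z$ in
$$J=[h+PT/2,\ h+3PT]$$
is at least $PT/3$ from every event. Consequently each quantity (7) is either *small* throughout $J$, meaning at most $\ell+K$, or *large* throughout $J$, meaning at least $100T$. The pattern determines which.

Call a representative *present* if $-\lg\rho(x_m)-z$ is small. For a starting depth $z+G+O(1)$, a present representative is calm. The pattern determines whether it is live and, if so, which of its critical depths is $E$.

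If there are present live representatives, select the first among them whose $E$ is not exceeded by a large amount by that of another. Write its $E$ in the form (6). We label the pattern as follows.

* If there is a present live representative, the pattern is live exactly when the selected slope $\lambda$ is nonzero.
* If there is none, the pattern inherits its label from the old chart.

These rules involve only the pattern, so they are independent of $P$ and $\ell$.

**Proof of (b).** Let $|x-y|\le2^{-h-P^2T/2}$, and consider the computation of $V(s)$. For a constant $k=O(1)$,
$$B(y,2^{1-s-k})\subset3Q\subset B(y,2^{k-s-1}).$$

Call a starting cube *bad* if it is within $2^{1-s-2a}$ of $X_{j-1}$. Apply the covering bound first to $X_{j-1}$ and then to $X_j$. By (M1), the number of marked bad cubes is at most
$$K2^{2a(j-1)}2^{j(G-2a)}=K2^{jG-2a}<2^{jG-a}.\tag{8}$$

Now take a starting cube that is not bad. Each point of $X_j$ within $2^{T-s-G}$ of it lies in $B(y,2^{k-s})$ and has $\rho\ge2^{-s-2a}$. Lemma 3 matches this point with a representative at $z=s-k$, which must be present. Their readings differ by at most $Ka\le\ell'/10$. The point is therefore calm, with the same live or dead status and the same choice of $E$.

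Lemma 4 applies. If no present representative is live, only bad cubes can be marked, and (8) gives $V(s)=-1$. Otherwise every starting cube that is not bad has reach at most $b(y)+\lambda s+5T$.

For the opposite bound, take the selected representative at $z=s+k$. By Lemma 2(ii), the portion of its sheet within $2^{-s-2\ell}$ of it meets at least
$$2^{j(G-2\ell)}/K\ge2^{jG-a}$$
starting cubes. None is bad. By Lemmas 2(i) and 4(ii), all are marked and have reach at least $b(y)+\lambda s-6T$. Hence
$$V(s)\ge0,\qquad |V(s)-b(y)-\lambda s|\le7T.\tag{9}$$
If $\lambda=0$, the two values of $V$ differ by at most $14T$. Otherwise they differ by at least $|\lambda|PT-14T>14T$. When no present representative is live, the test returns $\tau_j$, to which the induction hypothesis applies. This proves (b).

**Proof of (a).** By clearness, it suffices to show that the pattern is dead when $\operatorname{dist}(y,X_{j-1})\ge2^{-h-\ell}$.

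As $z$ ranges over $J$, each representative stays on one sheet, in a ball to which Lemma 2(i) applies. Its readings vary by at most $K$, so all their slopes vanish.

It remains to exclude an inherited live label. If the old pattern of $(y,h)$ is live, then $(y,s+G)$ is clear on $(\ell',T]$ with that same old pattern. By (M2), the starting cube containing $y$ is marked. It is not bad, so there is a present live representative, and the label is not inherited. This completes the proof of Proposition 1. ∎

### 3.3 The Algorithm

We now follow the minimizer while improving an estimate of the unknown $f^*$.

A *tuning* consists of positive integers $P,W,u_0,R_0$, an integer $k_0$, a rational $\kappa\ge0$, and an initial dyadic point $x$. Put $\ell=P$ and $T=\Lambda_0^PP$. After observing $f(x)$, a run performs stages $u=u_0,u_0+1,\dots$.

At the start of stage $u$, let $\bar f$ be the best value observed so far, and set
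$$\varepsilon=2^{-u},\qquad F=\max(f-\bar f+2\varepsilon,\ \varepsilon),\qquad H=Pu,\qquad h=\lfloor\kappa u\rfloor+k_0.$$
Let $D=\{x':\|x'-x\|_\infty\le2P2^{-h}\}$. The stage has two steps.

1. At the center $x'$ of every cube of depth $h+2W+T$ in $D$, run $\tau_j(x',h+2W,\ell)$ for every $j<d$.
2. If $\kappa>0$, replace $x$ by the center of a cube of depth $h$ in $D$ that is marked at level $0$, if there is one.

**Lemma 5** *For $f$ satisfying (1), there are a tuning and $p>0$ such that the best value after stage $u$ is at most $f^*+2^{-u-1}$, except with probability at most a constant times $u^dR^{d-1}(\lg u)^d(1-p)^R$. The constant and $p$ do not depend on $u$ or $R$.*

**Proof.** At $y=t^*$, each logarithmic function is a function of $\varepsilon$ alone. It equals $\mu u+O(1)$ for a rational slope $\mu$, and the part containing $t^*$ is constant for large $u$. Choose $P$ large. Each threshold at $t^*$ is then eventually at most $\ell$ or tends to infinity.

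Let $\kappa_1<\dots<\kappa_q$ be the positive slopes of the events of the level-$0$ chart and of the functions $-\lg|t^*-y|$, $y\in X_0\setminus\{t^*\}$. Put $\kappa_0=0$ and $\kappa_{q+1}=\infty$. Choose $W$ large compared with $T$. *Period $i$* consists of the depths between $\kappa_iu+W/2$ and $\kappa_{i+1}u-W/2$.

For large $u$, the pair $(t^*,h)$ is clear on $(\ell,T]$ throughout each period. Its pattern at every level depends only on the period. At level $0$ the last period is dead.

We maintain the invariants
$$\bar f-f^*\le\varepsilon,\qquad \|x-t^*\|_\infty\le P2^{-h}.\tag{10}$$
They hold at a large initial stage $u_0$ if the initial point is close enough to $t^*$. The first invariant makes $F$ $u$-faithful.

For $u'>u$, define a comparison function
$$F'=\begin{cases}F&\text{where }f-f^*>\varepsilon/2,\\ f-f^*+2^{-u'}&\text{elsewhere.}\end{cases}$$
It is $u'$-faithful. Couple Step 1 for $F$ and for $F'$, using the same $h,H,R$ and the same random numbers. If the two computations differ, the actual one has observed a point with $f-f^*\le\varepsilon/2$. We show that proper computations must differ for a suitable constant $u'-u$. Note that $H\ge K_0u'$ for large $u$.

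*Case 1: period $0$ is live at level $0$.* Choose $i$ such that period $i-1$ is live and period $i$ is dead. Set $\kappa=\kappa_i$ and $k_0=-W$.

The depth $h+2W$ lies in period $i$ for $u$, and in period $i-1$ for $u'=u+\lceil2W/\kappa\rceil$. At the center $x'$ nearest $t^*$, Proposition 1(b) shows that $\tau_0$ fails for $F$ and passes for $F'$. This gives the first invariant for the next stage.

The depth $h$ lies in period $i-1$, so the cube containing $t^*$ is marked in Step 2. Every marked cube is within $2^{-h}$ of $X_0$. Each point of $X_0$ is either within $K2^{-\kappa u}\le2^{-h}$ of $t^*$, or at distance at least $2^{-\kappa_{i-1}u}/K$. For large $u$, points of the second kind are too far away to account for a mark in $D$. Thus the new $x$ is within $K2^{-h}$ of $t^*$. Since $h$ increases by at most $\kappa+1$, the second invariant persists.

*Case 2: period $0$ is dead at level $0$.* Set $\kappa=0$ and take $k_0$ large. The second invariant persists automatically.

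Level $d$ is always live, so for some $j$ period $0$ is live at level $j$ and dead at level $j-1$. By the labeling rule, there is a present live representative, and the selected slope is $\lambda=0$. Its value of $E$ is $\mu u+O(1)$ throughout the period.

If $j<d$, this value exceeds the depth of the test. If $j=d$, Hölder continuity bounds it below by a positive multiple of the smaller of that depth and $u$, less a constant. Taking a depth proportional to $u$ in period $0$ shows in either case that $\mu>0$.

By (9), the numbers $V(s)$ computed by $\tau_{j-1}$ at the center nearest $t^*$ differ for $F$ and $F'$ when $u'-u$ is a sufficiently large constant. The first invariant again persists.

Only finitely many efforts occur, so one $p$ serves in all applications of Lemma 4. The number of reach computations in a stage, including the comparison, is bounded by a constant times (3). A union bound over the stages finishes the proof. ∎

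There are countably many tunings; enumerate them. In round $m=1,2,\dots$, the complete algorithm runs each tuning $i\le m$ from its beginning, with $R=R_0m$, for $2^{m-i}$ observations. It abandons any run that is ill-defined or requests a point outside the domain. The only function values it retains are the best one and the current $\bar f$.

**Theorem 1** *This algorithm depends only on $d$ and stores two function values, $O(d)$ points, and $O(d)$ integers. For every $f$ satisfying (1), there is $c>0$ such that, almost surely,*
$$\Delta_n\le\exp\left(-c\,\frac{n^{1/d}}{\log^2n}\right)\qquad\text{for all sufficiently large }n.$$

**Proof.** Take the tuning of Lemma 5, with $R_0$ so large that $(1-p)^{R_0}\le1/4$. By (3), its stages through $u$ cost $O(u^dm^{d-1}\lg^du)$ observations in round $m$. For a small constant $c'>0$ and large $m$, it therefore completes stage $u=\lfloor c'2^{m/d}/m^2\rfloor$.

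The failure probability in Lemma 5 is then $O(2^m4^{-m})$, which is summable. The first $m$ rounds use at most $2^{m+1}$ observations. The Borel–Cantelli lemma and the monotonicity of $\Delta_n$ give the result. ∎

## 4 LOWER BOUND

The $d$ levels of nesting cannot be avoided, even when $\varphi$ is a known convex polynomial. In this section an algorithm is any measurable randomized rule using the entire history, and we work in the original coordinates.

**Theorem 2** *Let $\varphi(y)=\sum_{i=1}^dy_i^{q_i}$, where $q_i=2\cdot16^{d-i}$. There is a constant $C_d$ with the following property. For every algorithm, some $f$ satisfying (1), with this $\varphi$ and a $C^1$ bi-Lipschitz map $g$, has almost surely*
$$\Delta_n\ge\exp(-C_dn^{1/d})\qquad\text{for all sufficiently large }n.$$

**Proof.** We construct a random $f$. Put $\beta=2^{d+2}$ and $\alpha_m=\beta^{-m}m^{-2}$. Let $\psi$ be the product over coordinates of $\cos^2(\pi s/2)I_{\{|s|<1\}}$. Its integer translates form a $C^1$ partition of unity.

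Let the $\xi_{i,m,z}$ be independent and uniform on $[-1,1]$. Writing $x_{<i}=(x_1,\dots,x_{i-1})$, define
$$g_i^{(m)}(x)=x_i-\frac12-\sum_{k=1}^m\alpha_k\sum_{z\in\mathbb Z^{i-1}}\xi_{i,k,z}\,\psi(\beta^kx_{<i}-z),\qquad g_i=\lim_{m\to\infty} g_i^{(m)}.$$
For $i=1$ the inner sum has one term, with $\psi=1$. The series of derivatives converges uniformly. Thus $g$ is a triangular $C^1$ diffeomorphism, with bi-Lipschitz constant bounded in terms of $d$. Its zero lies in the interior of the cube, and
$$|g_i-g_i^{(m)}|\le2\alpha_m/\beta.$$

Say that *check* $(i,m)$ passes at $x$ if $|g_i^{(m)}(x)|\le4\alpha_m/\beta$. Then
$$\text{pass}\ \Rightarrow\ |g_i(x)|\le6\alpha_m/\beta,\qquad \text{fail}\ \Rightarrow\ |g_i(x)|\ge2\alpha_m/\beta.\tag{11}$$
To evaluate $f(x)$, perform the checks in decreasing order of $\alpha_m^{q_i}$, breaking ties in a fixed way. Return $\alpha_m^{q_i}$ at the first failure, or $0$ if there is none. The ratios $\alpha_m/\alpha_{m+1}$ are bounded, so (11) shows that $f$ is comparable to $\max_i|g_i|^{q_i}$. Hence (1) holds with $f^*=0$.

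*Fresh checks.* The *main coefficient* of check $(i,m)$ at $x$ is $\xi_{i,m,z}$, where $z$ is the lattice point nearest $\beta^mx_{<i}$, with a fixed rule for ties. Its $\psi$-weight is at least $2^{1-d}$. A check is *fresh* if its main coefficient had weight zero in all earlier checks, including those made for earlier observations.

Condition on the algorithm's randomness and all previously used coefficients. A fresh check then passes with probability at most $2^{d+1}/\beta=1/2$.

Fix a large integer $M$ and put $M_i=4^{i-1}M$. A check $(i,m)$ has *type $i$* if $M_i\le m\le2M_i$. A *miss* is a fresh check that fails. By the Azuma–Hoeffding inequality, outside an event of probability at most $9de^{-M/8}$, the following holds for all $i$ and all $k\ge M$:

> If there are $k$ fresh checks of type $i$, at least $k/4$ of the first $k$ are misses.

Assume this, and suppose that $n\le M^d$ observations achieve $\Delta_n<\alpha_{2M}^{q_1}$. Let $N_i$ count their misses of type $i$. Every check $(1,m)$ with $m\le2M$ has been performed, and its first performance was fresh. Therefore $N_1\ge M/4$.

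*Each miss forces work at the next level.* Fix $i<d$ and $m'\in[M_{i+1},2M_{i+1}]$. Since $\alpha_{8m}>\alpha_m^{16}$, every observation with a miss of type $i$ has performed check $(i+1,m')$.

Join two observations if their first $i$ coordinates differ by at most $2\beta^{-m'}$ in maximum norm. Different components of this graph use disjoint sets of the coefficients $\xi_{i+1,m',z}$. Each component containing a miss of type $i$ therefore contains a fresh check $(i+1,m')$.

In its first $i$ coordinates, a component has diameter at most $2n\beta^{-4M_i}\le\beta^{-3M_i}$. Consequently $g_i$ varies on it by less than $\alpha_{2M_i}/\beta$. By (11), a miss $(i,m)$ satisfies
$$2\alpha_m/\beta\le|g_i|\le6\alpha_{m-1}/\beta.$$
As $\beta\ge8$, the misses of type $i$ in one component involve at most two values of $m$. For each value there are at most $2^d$ possible main coefficients, and each is fresh at most once. Thus a component contains at most $2^{d+1}$ misses of type $i$.

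Summing over $m'$ gives at least $M\lceil N_i/2^{d+1}\rceil\ge M$ fresh checks of type $i+1$. It follows that
$$N_{i+1}\ge MN_i/2^{d+3}.$$
Each observation has at most one miss, so
$$n\ge N_d\ge(M/2^{d+3})^d.$$

Let $n_M$ be the largest integer below this last quantity. We have proved that
$$\Pr\big(\Delta_{n_M}<\alpha_{2M}^{q_1}\big)\le9de^{-M/8}.$$
Since $\log(1/\alpha_{2M})=O(M)$, the Borel–Cantelli lemma and monotonicity give the asserted bound almost surely, jointly over $f$ and the algorithm. Fubini's theorem supplies a fixed $f$ for which it holds almost surely. ∎

The exponents in Theorems 1 and 2 differ by a factor $\log^2n$ and by constants. We have not determined whether the logarithmic factor can be removed.
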